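\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\def\bX{\mathbf X}\def\bY{\mathbf Y}\def\bW{\mathbf W}\def\bH{\mathbf H}
\def\bI{\mathbf I}\def\bB{\mathbf B}\def\bD{\mathbf D}\def\bG{\mathbf G}
\def\bR{\mathbf R}\def\bU{\mathbf U}\def\bZ{\mathbf Z}
\def\ba{\mathbf a}\def\be{\mathbf e}\def\bh{\mathbf h}\def\br{\mathbf r}
\def\bu{\mathbf u}\def\bv{\mathbf v}\def\bw{\mathbf w}\def\bx{\mathbf x}
\def\by{\mathbf y}\def\bz{\mathbf z}
\def\bbeta{\boldsymbol\beta}\def\bPsi{\boldsymbol\Psi}
\def\bSigma{\boldsymbol\Sigma}\def\bfeta{\boldsymbol\eta}
\def\bzeta{\boldsymbol\zeta}\def\brho{\boldsymbol\rho}
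\def\btheta{\boldsymbol\theta}
\def\tX{\widetilde{\mathbf X}}\def\cS{\mathcal S}\def\cD{\mathcal D}

\title{\bf A short proof of screening consistency for\\
decorrelated forward regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decorrelated forward (DF) regression applies forward selection to a
link-transformed response after ridge preconditioning. The main theorem of
Jiang, Ma and Wang (2024) states that DF finds all $s_n$ important variables
within $s_n+c_0\sigma_n^2n^{4.5\tau+2\kappa}$ steps. We give a short proof under
their conditions as stated, with the smaller bound
$c_0\sigma_n^2n^{2\tau+2\kappa}$. The proof treats decorrelation as a change of
inner product. It needs neither approximate orthogonality of the transformed
features nor spherical symmetry. One of the stated conditions takes a difference
quotient of the link to be a constant. If this quotient may depend on the
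response, as it does in nonlinear models, we show that the theorem becomes
false. We then recover it under a single-index condition, which covers logistic
and Poisson regression with a bounded linear predictor.
\end{abstract}

\section{Introduction}

\subsection{Problem formulation}
Consider independent copies $(\bx_i,Y_i)$, $i=1,\ldots,n$, of a pair
$(\bx,Y)\in\mathbb R^{p_n}\times\mathbb R$ obeying the mean regression model
\begin{equation}\label{model}
Y=g^{-1}(\bx^\top\bbeta^*)+\varepsilon,\qquad E(\varepsilon\mid\bx)=0,
\end{equation}
with a known link $g$. Screening seeks a small set of variables containing
$\cS=\{j:\beta_j^*\ne0\}$. For strongly correlated features, \citet{JMW24}
proposed DF regression. Their main theoretical result, Theorem 1 of that paper,
bounds the first step $k_0$ at which the DF path covers $\cS$. The difficulty is
that the preconditioner depends on the whole design, so the transformed
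observations are dependent. We show that very little needs to be known about
this dependence.

\subsection{Main results and contributions}
(i) We prove the theorem of \citet{JMW24} under its stated conditions, and reduce
the exponent $4.5\tau$ to $2\tau$ (Theorem \ref{th1}). The argument consists of a
deterministic inequality valid in any inner product, a leave-one-out identity,
and standard bounds for sums of independent variables. It involves no union bound
over submodels and no distribution theory for random projections.

(ii) We clarify the scope of the theorem. Its Condition $(A_4)$ calls a
difference quotient $\xi_i$ of the link a constant. This is true in the linear
model, but in the nonlinear examples of \citet{JMW24} the quotient depends on
$Y_i$. If such dependence is permitted and nothing else is assumed, the theorem
is false (Proposition \ref{prop}).

(iii) We prove the bound for response-dependent $\xi_i$ under an additional
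single-index condition (Theorem \ref{th2}). The proof of (i) is independent of
(ii) and (iii).

\subsection{Related literature}
The closest work is \citet{JMW24}. Its main text explains DF through the
approximate orthogonality of the transformed features, following the analysis of
spherically symmetric designs by \citet{FL08} and \citet{WL16}. Its proofs are in
a supplement that was not available to us, so our comparisons refer to the main
text. We know of no other proof, and we use none of that paper's results. A
related preconditioner was studied by \citet{JR12}.

The idea of charging each forward step against the total sum of squares is that
of \citet{W09}; see also \citet{CHZ16}. For ordinary forward regression,
\citet{CFLL15} sharpened it to obtain $O_P(s_n/\min_{j\in\cS}|\beta_j^*|^2)$
steps. Bounding the gain of a step by testing the residual against the remaining
signal is standard in greedy approximation \citep{BCDD08}, and related
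sparse-eigenvalue bounds appear in \citet{DK11} and \citet{K20}. Our
Lemma \ref{greedy} is a version of these arguments. The identity in
Lemma \ref{design} is the familiar leave-one-out formula for ridge regression.

Theorem \ref{th2} builds on the observation of \citet{B82} and \citet{LD89} that
least squares estimates a multiple of a single index under Gaussian or elliptical
designs. See \citet{NLC16} and \citet{EBR19} for high-dimensional versions. Our
additional step is to carry this proportionality through the data-dependent
preconditioner.

\subsection{Organization and notation}
Section \ref{method} describes DF and states the results. Section \ref{examples}
gives examples, and Section \ref{discussion} concludes. All proofs are in the
appended Supplementary material; Sections \ref{Slem} and \ref{Sth1} contain the
whole proof of Theorem \ref{th1}.

Write $p=p_n$ and $s=s_n=|\cS|\ge1$. The design $\bX$ has rows $\bx_i^\top$ and
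columns $\bX_j$. We use $\|\cdot\|_1$, $\|\cdot\|_2$ and $|\cdot|_\infty$ for the
usual vector norms, $\|\cdot\|_2$ also for the operator norm, $\preceq$ for the
positive semidefinite order, $\be_j$ for coordinate vectors, and $[a]$ for the
integer part of $a$. Set $\|Z\|_{\psi_2}=\inf\{t>0:E\exp(Z^2/t^2)\le2\}$. The
positive constants $c,C$ do not depend on $n$ and may change between occurrences.
We abbreviate ``with probability approaching one'' to w.p.a.1.

\section{Methodology}\label{method}
Let $\Pi$ be the nearest-point map onto a chosen set $\mathcal Y^*$ on which $g$
is defined. Put $Y_i^*=g(\Pi(Y_i))$ and $\bY^*=(Y_1^*,\ldots,Y_n^*)^\top$.

\subsection{DF regression}
For $\lambda_n>0$, let $\bPsi=(\bX\bX^\top/p+\lambda_n\bI_n)^{-1/2}$. DF starts
from $\hat\cS_0=\emptyset$. At step $k=1,\ldots,n$, it forms $\hat\cS_k$ by adding
the index that minimizes the residual sum of squares of $\bPsi\bY^*$ on the
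selected columns of $\bPsi\bX$. Ties are broken arbitrarily. Define
$k_0=\min\{k:\cS\subseteq\hat\cS_k\}$, with $\min\emptyset=\infty$.

Rescaling $\bPsi$ does not change the path. Hence DF is ordinary forward
regression of $\bY^*$ on $\bX$ in the inner product
\begin{equation}\label{inner}
\langle\ba,\bu\rangle=n^{-1}\ba^\top\bH\bu,\qquad \bH=\bPsi^2/\|\bPsi\|_2^2 .
\end{equation}
A norm without a subscript refers to \eqref{inner}. Since $\bH\preceq\bI_n$, we
always have $\|\ba\|^2\le\|\ba\|_2^2/n$.

\subsection{Asymptotics of DF screening}
Set $\sigma_n^2=E|Y_1^*|^2$, $\bSigma=E(\bx\bx^\top)$, $\bw=\bSigma^{-1/2}\bx$ and
$\bW=\bX\bSigma^{-1/2}$. The conditions of \citet{JMW24} are as follows, where
$\kappa>0$, $\tau\ge0$ and $C_1,c_1,\ldots,c_7>0$ are fixed.
\begin{itemize}
\item[$(A_1)$] The law of $\bw$ is spherically symmetric. With probability at
least $1-\exp(-C_1n)$, all eigenvalues of $\bW\bW^\top/p$ lie in $[1/c_1,c_1]$.

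\item[$(A_2)$] $\min_{j\in\cS}|\beta_j^*|\ge c_2n^{-\kappa}$ and
$c_3n^{-\tau/2}\bI_p\preceq\bSigma\preceq c_4n^{\tau/2}\bI_p$.

\item[$(A_3)$] With $K_n=s+\sigma_n^2n^{4.5\tau+2\kappa}$, we have
$n^{3\tau/2}\lambda_n=o(1)$,
\[
K_n^{1/2}n^{5\tau+2\kappa}\log^2(n)\log p=o(n),\qquad
K_nn^{3\tau/4}\log p=o(n^{1/2}).
\]

\item[$(A_4)$] There are constants $\xi_i$ with
$Y_i^*-\bx_i^\top\bbeta^*=\xi_i\{\Pi(Y_i)-g^{-1}(\bx_i^\top\bbeta^*)\}$, and
w.p.a.1
\[
\max_i|\Pi(Y_i)-Y_i|\le c_5n^{-1/2},\qquad \max_i|\xi_i|<c_5\log n .
\]

\item[$(A_5)$] (a)
$E\{\exp(c_6|\varepsilon_i|)-1-c_6|\varepsilon_i|\mid\bx_i\}\le c_6^2c_7/2$ for
every $i$;

(b) $\|\ba^\top\bx\|_{\psi_2}\le c_6\|\ba\|_2$ for every $\ba\in\mathbb R^p$.
\end{itemize}

\begin{Theorem}\label{th1}
Under Conditions $(A_1)$--$(A_5)$, there is a constant $c_0>0$ such that
\[
P\bigl(k_0\le c_0\sigma_n^2n^{2\tau+2\kappa}\bigr)\to1 .
\]
In particular,
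\begin{equation}\label{target}
P\bigl(k_0\le s_n+c_0\sigma_n^2n^{4.5\tau+2\kappa}\bigr)\to1 .
\end{equation}
Both conclusions remain true if, in $(A_4)$, $\xi_i=\xi^{(n)}(\bx_i)$ is a function
of the covariates.
\end{Theorem}

\begin{Remark}
Statement \eqref{target} is Theorem 1 of \citet{JMW24}. We assume no lower bound
on $\sigma_n$, and the errors may be heteroscedastic. The proof does not use the
symmetry in $(A_1)$, and it needs only that $\lambda_n$ be positive and bounded.
Part of the gain in the exponent comes from the fact that $(A_5)$(b) bounds
$\|\bSigma\|_2$ by a constant.
\end{Remark}

Constancy of $\xi_i$ is a strong requirement: it makes $Y^*$ follow a linear model
up to a small remainder. To include nonlinear links, one would like to use the
following version.
\begin{itemize}
\item[$(A_4')$] Condition $(A_4)$ holds with $\xi_i$ allowed to depend on
$(\bx_i,Y_i)$.
\end{itemize}

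\begin{Proposition}\label{prop}
There are models \eqref{model} with $g(y)=y^3$, standard Gaussian covariates and
bounded errors that satisfy $(A_1)$--$(A_3)$, $(A_4')$ and $(A_5)$, but for which
the probability in \eqref{target} tends to zero for every $c_0$.
\end{Proposition}

The reason is that \eqref{model} specifies only the conditional mean of $Y$. The
conditional mean of $Y^*$ may be driven by other variables. The next condition
excludes this, and requires $Y^*$ to retain the signal.
\begin{itemize}
\item[$(A_6)$] The conditional law of $Y$ given $\bx$ depends only on
$\bx^\top\bbeta^*$. There are constants $c_8,c_9>0$ such that
$\max_i|\bx_i^\top\bbeta^*|\le c_8$ w.p.a.1, $\sigma_n\ge c_9$, and
$f_n(t)=E(Y^*\mid\bx^\top\bbeta^*=t)$ satisfies $f_n(t)-f_n(-t)\ge c_9t$ for
$0\le t\le c_8$.
\end{itemize}

\begin{Theorem}\label{th2}
Under Conditions $(A_1)$--$(A_3)$, $(A_4')$, $(A_5)$ and $(A_6)$, there is a
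constant $c_0>0$ such that $P(k_0\le c_0\sigma_n^2n^{3\tau+2\kappa})\to1$. In
particular, \eqref{target} holds.
\end{Theorem}

\begin{Remark}\label{rem2}
A bounded linear predictor is also what \citet{JMW24} invoke to check their
conditions for nonlinear links. In Theorem \ref{th2}, Conditions $(A_4')$ and
$(A_5)$(a) serve only to give $|\bY^*|_\infty\le C\log^2n$ w.p.a.1, and may be
replaced by that bound.
\end{Remark}

\section{Examples}\label{examples}
The first three examples are the models listed by \citet{JMW24}. In
Examples \ref{exglm} and \ref{expower} we suppose that
$\max_i|\bx_i^\top\bbeta^*|\le c_8$ w.p.a.1.

\begin{Example}
In the linear model, $\mathcal Y^*=\mathbb R$ and $\xi_i=1$. Thus $(A_4)$ holds.
\end{Example}

\begin{Example}\label{exglm}
In logistic regression with $\mathcal Y^*=[n^{-1/2},1-n^{-1/2}]$, we have
$|Y^*|=\sigma_n=\log(\sqrt n-1)$ and $f_n(t)=\sigma_n\tanh(t/2)$.

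In Poisson regression with $\mathcal Y^*=[n^{-1/2},\infty)$, we have
$Y^*=\phi(Y)$, where $\phi(y)=\log\max(y,n^{-1/2})$. If $V$ is Poisson with mean
$e^t$, then
\[
f_n'(t)=e^tE\{\phi(V+1)-\phi(V)\}\ge\tfrac12\exp(t-e^t)\log n .
\]
Also, $P(Y=0)\ge1/(2e)$ by the symmetry of $\bx$, so
$\sigma_n^2\ge\log^2(n)/(8e)$. Both models therefore satisfy $(A_6)$. Both also
satisfy the bound in Remark \ref{rem2}; in the Poisson case this follows from
$\max_iY_i\le n^2$ w.p.a.1.
\end{Example}

\begin{Example}\label{expower}
Let $g(y)=y^l$ with $l\in\{3,5\}$ and $\mathcal Y^*=\mathbb R$. Suppose that
$\varepsilon$ is independent of $\bx$ and has a fixed nondegenerate law satisfying
$(A_5)$(a). The odd part of $f_n(t)=E(t^{1/l}+\varepsilon)^l$ involves only even
moments of $\varepsilon$, so $f_n(t)-f_n(-t)\ge2t$ for $t\ge0$. Moreover,
$\sigma_n^2\ge(E\varepsilon^2)^l$. Hence $(A_6)$ holds.
\end{Example}

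\begin{Example}\label{counter}
This is the model for Proposition \ref{prop}. Take $p=n^2$,
$\bx=(x_1,\ldots,x_p)^\top\sim N(\mathbf 0,\bI_p)$, $g(y)=y^3$,
$\mathcal Y^*=\mathbb R$, $\bbeta^*=n^{-1/20}\be_1$, and any positive
$\lambda_n\to0$. Put
\[
d=[n^{1/4}],\quad J=\{2,\ldots,d+1\},\quad \mu=(\bx^\top\bbeta^*)^{1/3},\quad
u=\frac1{4d}\sum_{j\in J}\operatorname{sign}(x_j).
\]
If $|\mu|>1/4$, set $Y=\mu$. Otherwise let
\[
P(Y=\pm1\mid\bx)=\frac14\pm\frac{4\mu-u}{6},\qquad
P(Y=\pm2\mid\bx)=\frac14\pm\frac{u-\mu}{12}.
\]
These are probabilities because $|u|\le1/4$. We always have $E(Y\mid\bx)=\mu$, so
\eqref{model} holds with $\cS=\{1\}$. However, $E(Y^*\mid\bx)=u$ whenever
$|\mu|\le1/4$. Section \ref{Sprop} shows that DF spends its first $d$ steps on $J$.
\end{Example}

\section{Discussion}\label{discussion}
Theorem \ref{th1} uses two properties of the preconditioner: its condition number
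is controlled, and the entries of $\bH\bX$ are at most logarithmic. Both also hold
for $\bH=\bI_n$. A bound of this form therefore does not by itself explain the
empirical advantage of DF over ordinary forward regression. For nonlinear links,
an assumption beyond the conditional mean is needed, and $(A_6)$ is one sufficient
choice. Our results concern the DF path. We do not address the separate theorem of
\citet{JMW24} on a thresholded stopping rule.

\section*{Supplementary material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

We use two standard inequalities. If $Z_1,\ldots,Z_n$ are i.i.d.\ and each is a
product of two variables with $\psi_2$-norm at most $L$, Bernstein's inequality
\citep[Sections 2.7--2.8]{V18} gives
\begin{equation}\label{bern}
P\Bigl(\Bigl|n^{-1}\sum_iZ_i-EZ_1\Bigr|>t\Bigr)\le2\exp(-cnt^2/L^4),
\qquad0\le t\le L^2 .
\end{equation}
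For independent centered vectors $\bZ_i\in\mathbb R^p$, Nemirovski's inequality
\citep{DGVW10} gives
\begin{equation}\label{nem}
E\Bigl|\sum_i\bZ_i\Bigr|_\infty\le
\Bigl\{8\log(2p)\sum_iE|\bZ_i|_\infty^2\Bigr\}^{1/2}.
\end{equation}
Condition $(A_1)$ forces $p\ge n$. Condition $(A_5)$(b) and $e^t\ge1+t$ give
$\|\bSigma\|_2\le c_6^2$. Since $K_n\ge1$, Condition $(A_3)$ gives
$\log p=o(\sqrt n)$ and
\begin{equation}\label{rates}
5\tau+2\kappa<1,\qquad K_n=o(q_n),\quad\text{where }q_n=n^{(1-\tau)/2}/\log p .
\end{equation}

\subsection{Two lemmas}\label{Slem}
The first lemma is deterministic and holds in any inner product.

\begin{Lemma}\label{greedy}
Let $b,m,M>0$ and $1\le k\le n$. Write $\bY^*=\bX\bbeta+\bzeta$, where $\bbeta$
has support $\cS$ and $\min_{j\in\cS}|\beta_j|\ge b$. Suppose that
$\max_j\|\bX_j\|^2\le M$, and that every $\bv$ with at most $k+s$ nonzero entries
satisfies
\begin{equation}\label{hyp}
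\|\bX\bv\|^2\ge m\|\bv\|_2^2,\qquad
|\langle\bzeta,\bX\bv\rangle|\le\tfrac12b\sqrt m\,\|\bX\bv\| .
\end{equation}
If $k>4M\|\bY^*\|^2/(mb)^2$, then $k_0\le k$.
\end{Lemma}

\begin{proof}
Let $\cD=\hat\cS_l$ with $l<k$ and $\cS\not\subseteq\cD$. Let $\hat\bbeta$ be the
least squares coefficient vector supported on $\cD$, and put
$\bv=\bbeta-\hat\bbeta$. The residual is $\brho=\bX\bv+\bzeta$. Outside $\cD$ the
vectors $\bv$ and $\bbeta$ agree, so $\|\bv\|_2\ge b$ and
$\sum_{j\notin\cD}|v_j|\le\|\bv\|_2^2/b$. By \eqref{hyp},
$\|\bX\bv\|\ge b\sqrt m$, and hence
$|\langle\bzeta,\bX\bv\rangle|\le\|\bX\bv\|^2/2$. As $\brho$ is orthogonal to the
selected columns,
\[
\frac m2\|\bv\|_2^2\le\langle\brho,\bX\bv\rangle
=\sum_{j\notin\cD}v_j\langle\brho,\bX_j\rangle
\le\frac{\|\bv\|_2^2}{b}\max_{j\notin\cD}|\langle\brho,\bX_j\rangle| .
\]
Thus some $j\notin\cD$ has $|\langle\brho,\bX_j\rangle|\ge mb/2$. Subtracting the
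best multiple of $\bX_j$ lowers $\|\brho\|^2$ by at least $(mb)^2/(4M)$, and the
forward step does at least as well. If $k_0>k$, the first $k$ steps would together
remove more than $\|\bY^*\|^2$, which is impossible.
\end{proof}

\begin{Lemma}\label{design}
Assume $(A_1)$--$(A_3)$ and $(A_5)$(b). There is an event $\mathcal E$, determined
by $\bX$ and with $P(\mathcal E)\to1$, on which the following hold with $M=C$ and
$m=cn^{-\tau}$.
\begin{itemize}
\item[(i)] $cn^{-\tau/2}\bI_n\preceq\bX\bX^\top/p\preceq\bPsi^{-2}\preceq C\bI_n$.
\item[(ii)] $\max_j\|\bX_j\|^2\le M$. Every $\bv$ with at most $q_n$ nonzero
entries satisfies $\|\bX\bv\|_2^2\ge cn^{1-\tau/2}\|\bv\|_2^2$ and
$\|\bX\bv\|^2\ge m\|\bv\|_2^2$.
\item[(iii)] $\max_{i,j}|(\bH\bX)_{ij}|\le C\sqrt{\log p}$.
\end{itemize}
\end{Lemma}

\begin{proof}
Part (i) follows from $\bX\bX^\top=\bW\bSigma\bW^\top$, Condition $(A_1)$, the
bounds on $\bSigma$, and $\lambda_n=O(1)$. It implies
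$\bH\succeq cn^{-\tau/2}\bI_n$.

By \eqref{bern}, all entries of $\bX^\top\bX/n-\bSigma$ are w.p.a.1 at most
$C\sqrt{\log(p)/n}$ in absolute value. Part (ii) follows, because
$\|\bv\|_1^2\le q_n\|\bv\|_2^2$ and $q_n\sqrt{\log(p)/n}=o(n^{-\tau/2})$.

For (iii), put $t=p\lambda_n$, $\bG=(\bX\bX^\top+t\bI_n)^{-1}$ and
$\ba=\bX^\top\bG\be_i$. Then $(\bX^\top\bX+t\bI_p)\ba=\bx_i$ and
$\bx_i^\top\ba=1-tG_{ii}$, so
$(\bX^\top\bX-\bx_i\bx_i^\top+t\bI_p)\ba=tG_{ii}\bx_i$. Since $\bH$ is a scalar
multiple of $\bG$,
\[
\bX^\top\bH\be_i=H_{ii}\bR_i\bx_i,\qquad
\bR_i=t\Bigl(\sum_{l\ne i}\bx_l\bx_l^\top+t\bI_p\Bigr)^{-1}.
\]
Here $0<H_{ii}\le1$, $\|\bR_i\|_2\le1$, and $\bR_i$ is independent of $\bx_i$. By
$(A_5)$(b), $P\{|(\bH\bX)_{ij}|>y\}\le2\exp(-y^2/c_6^2)$. Take a union bound over
the $np\le p^2$ entries.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}\label{Sth1}
If the $\xi_i$ are constants, then $\xi_1$ satisfies the identity in $(A_4)$ for
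every $i$, because the observations are identically distributed. It therefore
suffices to treat $\xi_i=\xi^{(n)}(\bx_i)$. Put
\[
\eta_i=\xi_i\varepsilon_i\,\mathbb I(|\xi_i|<c_5\log n),\qquad
\bU=\bX\bbeta^*+\bfeta,\qquad \br=\bY^*-\bU .
\]
Then $E(\eta_i\mid\bx_i)=0$. On the event in $(A_4)$ we have
$r_i=\xi_i\{\Pi(Y_i)-Y_i\}$, so $\|\br\|_2\le c_5^2\log n$ w.p.a.1. Also,
\begin{equation}\label{nu}
\nu^2:=EU_1^2=\bbeta^{*\top}\bSigma\bbeta^*+E\eta_1^2
\ge cn^{-\tau/2}\|\bbeta^*\|_2^2\ge cs\,n^{-\tau/2-2\kappa}.
\end{equation}

\emph{Step 1: the total sum of squares.}
By $(A_5)$ and \eqref{nu}, for each fixed $l$ the $L^l$-norm of $U_1/\nu$ is
$O\{(\|\bbeta^*\|_2+\log n)/\nu\}=O(n^{\tau/4+\kappa}\log n)$. Since
$E(U_1/\nu)^2=1$ and $\tau/2+2\kappa<1$, H\"older's inequality with a large fixed
$l$ gives
\[
E(U_1/\nu)^4\le\{E|U_1/\nu|^{2l+2}\}^{1/l}
=O\{(n^{\tau/4+\kappa}\log n)^{2+2/l}\}=o(n).
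\]
Chebyshev's inequality yields $\|\bU\|_2^2/(n\nu^2)\to1$ in probability. As
$\log^2n=o(n\nu^2)$, the same holds with $\bY^*$ in place of $\bU$. Hence
$\|\bY^*\|^2\le2\nu^2$ w.p.a.1. By Fatou's lemma, $\nu^2\le2\sigma_n^2$ for large
$n$.

\emph{Step 2: the noise.}
Let $\delta=\max_j|\langle\bfeta,\bX_j\rangle|$. Given $\bX$, the vectors
$n^{-1}\eta_i\bX^\top\bH\be_i$ are independent and centered. On $\mathcal E$,
inequality \eqref{nem} and Lemma \ref{design}(iii) give
\[
E(\delta\mid\bX)\le Cn^{-1}\log(p)\,\{E(\|\bfeta\|_2^2\mid\bX)\}^{1/2}.
\]
Since $E\|\bfeta\|_2^2\le n\nu^2$, we obtain $\delta=O_P(\nu n^{-1/2}\log p)$.

\emph{Step 3: counting steps.}
Apply Lemma \ref{greedy} with
\[
\bbeta=\bbeta^*,\quad\bzeta=\bfeta+\br,\quad b=c_2n^{-\kappa},\quad
k=[8M\nu^2/(mb)^2]+1 .
\]
Put $N=\nu^2n^{2\tau+2\kappa}\le2K_n$. By \eqref{nu} and \eqref{rates},
$k+s\le CN=o(q_n)$. In view of Step 1 and Lemma \ref{design}(ii), only the second
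inequality in \eqref{hyp} remains to be checked. For $\bv\ne\mathbf 0$ with at
most $k+s$ nonzero entries, $\|\bv\|_1\le\sqrt{(k+s)/m}\,\|\bX\bv\|$ on
$\mathcal E$. Therefore, uniformly in such $\bv$,
\[
\frac{|\langle\bzeta,\bX\bv\rangle|}{b\sqrt m\,\|\bX\bv\|}
\le\frac{\delta\sqrt{k+s}}{mb}+\frac{\|\br\|_2}{b\sqrt{mn}}
=O_P\Bigl(\frac{N\log p}{\sqrt n}+\frac{n^{\tau/2+\kappa}\log n}{\sqrt n}\Bigr)
=o_P(1)
\]
by \eqref{rates}. Thus $k_0\le k\le c_0\sigma_n^2n^{2\tau+2\kappa}$ w.p.a.1. \qed

\subsection{Proof of Proposition \ref{prop}}\label{Sprop}
Consider Example \ref{counter}. With probability at least $1-2e^{-n/2}$, the
singular values of the $n\times p$ standard Gaussian matrix $\bX$ lie within
$2\sqrt n$ of $\sqrt p$ \citep[Theorem II.13]{DS01}. This gives $(A_1)$ for large
$n$, and $\|\bH-\bI_n\|_2\le Cn^{-1/2}$ w.p.a.1. Since $\sigma_n^2\le65$,
Conditions $(A_2)$ and $(A_3)$ hold with $\tau=0$, $\kappa=1/20$ and
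$K_n=O(n^{1/10})$. Condition $(A_5)$ holds because $\bx$ is standard Gaussian and
$|\varepsilon|\le9/4$. Finally, $\max_i|\mu_i|\le1/4$ w.p.a.1, and then
$\xi_i=Y_i^2+Y_i\mu_i+\mu_i^2\in[0,5]$. This proves $(A_4')$.

For $j\in J$, we have
$E(x_jY^*)=a_n:=\sqrt{2/\pi}\,P(|\mu|\le1/4)/(4d)\asymp1/d$. For $j>d+1$ the
expectation is zero, and
$E(x_1Y^*)=n^{-1/20}E\{x_1^2\,\mathbb I(|x_1|>n^{1/20}/64)\}=o(1/n)$. Put
$\epsilon_n=\sqrt{\log(n)/n}$, so that $d\epsilon_n\to0$. Since
$|Y^*|\le8+|x_1|$, inequality \eqref{bern} and the bound on $\bH-\bI_n$ show that
w.p.a.1, uniformly in $j,l$,
\[
\langle\bX_j,\bX_l\rangle=\mathbb I(j=l)+O(\epsilon_n),\qquad
\langle\bX_j,\bY^*\rangle=a_n\mathbb I(j\in J)+O(\epsilon_n).
\]
Suppose the selected set $\cD$ is a proper subset of $J$. Its Gram matrix is
within $O(d\epsilon_n)=o(1)$ of the identity in the $\ell_1$ operator norm. So the
least squares coefficients on $\cD$ of $\bY^*$, and of each $\bX_j$ with
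$j\notin\cD$, have $\ell_1$-norm $O(1)$. Adding $j\notin\cD$ therefore lowers the
squared residual norm by
\[
\{a_n\mathbb I(j\in J)+O(\epsilon_n)\}^2/\{1+O(\epsilon_n)\}.
\]
As $\epsilon_n=o(a_n)$, the next index belongs to $J$. By induction,
$\hat\cS_d=J$. Thus $k_0>[n^{1/4}]$ w.p.a.1, whereas the bound in \eqref{target}
is $O(n^{1/10})$. \qed

\subsection{Proof of Theorem \ref{th2}}
We apply Lemma \ref{greedy} to a random multiple of $\bbeta^*$. Since
$\sigma_n\ge c_9$, Condition $(A_3)$ gives $5.25\tau+2\kappa<1/2$. Together with
$K_n\log p=o(\sqrt n)$, this implies
\begin{equation}\label{rate2}
K_n\delta_n^2n^{3\tau+2\kappa}\to0,\qquad\text{where }
\delta_n=n^\tau\log^3(n)\sqrt{\log(p)/n}.
\end{equation}
Put $\bz=\bX\bbeta^*$. We have w.p.a.1
\begin{equation}\label{basic}
\begin{gathered}
|\bz|_\infty\le\min\{c_8,\,C\|\bbeta^*\|_2\sqrt{\log n}\},\qquad
\|\bz\|_2^2\ge cn^{1-\tau/2}\|\bbeta^*\|_2^2,\\
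|\bY^*|_\infty\le C\log^2n,\qquad\|\bY^*\|_2^2\le2n\sigma_n^2 .
\end{gathered}
\end{equation}
The first line follows from $(A_6)$, $(A_5)$(b) and Lemma \ref{design}(ii). The
third bound follows from $(A_4')$, because $(A_5)$(a) gives
$\max_i|\varepsilon_i|\le C\log n$ w.p.a.1. The fourth is Chebyshev's inequality
for the variables $\min(Y_i^{*2},C^2\log^4n)$, whose variances are at most
$C^2\sigma_n^2\log^4n$.

\emph{Step 1: removing the index from the design.}
Define
\[
\btheta=\frac{\bSigma\bbeta^*}{\bbeta^{*\top}\bSigma\bbeta^*},\qquad
\tX=\bX-\bz\btheta^\top,\qquad \bB=(\tX\tX^\top/p+\lambda_n\bI_n)^{-1}.
\]
Then $\|\btheta\|_2\le c_6(\bbeta^{*\top}\bSigma\bbeta^*)^{-1/2}\le
Cn^{\tau/4+\kappa}$. The variable $z_i$ is a multiple of the component of
$\bSigma^{-1/2}\bx_i$ along $\bSigma^{1/2}\bbeta^*$, and row $i$ of $\tX$ is a
linear function of the orthogonal component. By spherical symmetry, either
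component can be negated without changing the law. With $(A_6)$, this gives two
facts.
\begin{itemize}
\item[(a)] Given $\tX$ and all $|z_i|$, the pairs $(z_i,Y_i^*)$ are independent and
each $z_i$ is symmetric.
\item[(b)] Let $\bD$ be a diagonal matrix of independent fair signs, independent of
the data. Then $(\bD\tX,\bz,\bY^*)$ has the law of $(\tX,\bz,\bY^*)$. This
replacement sends $\bB$ to $\bD\bB\bD$.
\end{itemize}
Moreover, $\tX$ is the average of $\bX$ and $\tX-\bz\btheta^\top$, which have the
same law. So its rows satisfy $(A_5)$(b), and $\|\tX\|_2\le C\sqrt p$ w.p.a.1.

Let $\bu$ be a unit eigenvector for the least eigenvalue of $\tX\tX^\top$, chosen
as a function of $\tX$. Under the conditioning in (a), $\bu^\top\bz$ has second
moment at most $|\bz|_\infty^2$, so $\bu^\top\bz=O_P(1)$. By
Lemma \ref{design}(i),
\[
\|\tX^\top\bu\|_2\ge\|\bX^\top\bu\|_2-\|\btheta\|_2|\bu^\top\bz|
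\ge c\sqrt p\,n^{-\tau/4}-O_P(n^{\tau/4+\kappa}).
\]
The last term is negligible by \eqref{rates} and $p\ge n$. Hence, w.p.a.1,
\begin{equation}\label{B}
c\bI_n\preceq\bB\preceq Cn^{\tau/2}\bI_n .
\end{equation}

\emph{Step 2: the slope.}
Let $\gamma=\bz^\top\bB\bY^*/\bz^\top\bB\bz$. Under the conditioning in (a), when
$|\bz|_\infty\le c_8$ and \eqref{B} holds, the diagonal sum
$\sum_iB_{ii}z_iY_i^*$ has mean
\[
\tfrac12\sum_iB_{ii}|z_i|\{f_n(|z_i|)-f_n(-|z_i|)\}\ge c\|\bz\|_2^2 .
\]
Its conditional variance is at most $Cn^\tau$ times the conditional mean of
$\|\bY^*\|_2^2$, and so is $O_P(n^{1+\tau}\sigma_n^2)$. By (b), the off-diagonal
sum has the law of $\sum_{i\ne l}D_{ii}D_{ll}B_{il}z_iY_l^*$. The second moment of
this sum over $\bD$ is at most
$2|\bz|_\infty^2\|\bB\|_2^2\|\bY^*\|_2^2=O_P(n^{1+\tau}\sigma_n^2)$.

Both fluctuations are $o_P(\|\bz\|_2^2)$, because
$\|\bz\|_2^2\ge cn^{1-\tau/2-2\kappa}$ and
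$\sigma_nn^{\tau+2\kappa}\le CK_n=o(\sqrt n)$. Thus
$\bz^\top\bB\bY^*\ge c\|\bz\|_2^2$ w.p.a.1. Also,
$\gamma\le Cn^{\tau/4}\|\bY^*\|_2/\|\bz\|_2$ by the Cauchy--Schwarz inequality for
the form $\bB$. With \eqref{basic} and \eqref{B}, we get w.p.a.1
\begin{equation}\label{gamma}
\gamma\ge cn^{-\tau/2},\qquad\gamma|\bz|_\infty\le Cn^{\tau/2}\log^3n .
\end{equation}

\emph{Step 3: the noise.}
Let $\ba$ range over the $p+1$ vectors
$\be_1,\ldots,\be_p,\btheta/\|\btheta\|_2$. By \eqref{bern},
$\max_{\ba}\|\tX\ba\|_2\le C\sqrt n$ w.p.a.1. For $\by\in\{\bY^*,\bz\}$, the
replacement in (b) turns $\ba^\top\tX^\top\bB\by$ into
$\sum_iD_{ii}(\bB\tX\ba)_iy_i$ and leaves $\|\bB\tX\ba\|_2$ unchanged. Hoeffding's
inequality for random signs therefore gives
\[
P\bigl(|\ba^\top\tX^\top\bB\by|>2\sqrt{\log p}\,\|\bB\tX\ba\|_2|\by|_\infty\bigr)
\le2p^{-2}.
\]
Put $\bh=\bB(\bY^*-\gamma\bz)$ and $t=\btheta^\top\tX^\top\bh/p$. A union bound and
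\eqref{rate2}--\eqref{gamma} give, w.p.a.1,
\begin{equation}\label{h}
|\tX^\top\bh|_\infty\le Cn\delta_n,\qquad
|t|\le Cn^{\tau/4+\kappa}\delta_n=o(n^{-\tau/2}).
\end{equation}
The choice of $\gamma$ makes $\bz^\top\bh=0$. Hence $\bX^\top\bh=\tX^\top\bh$, and
\[
\bPsi^{-2}\bh=(\tX+\bz\btheta^\top)\tX^\top\bh/p+\lambda_n\bh
=\bB^{-1}\bh+t\bz=\bY^*-(\gamma-t)\bz=:\bzeta .
\]
Thus $\bX^\top\bPsi^2\bzeta=\tX^\top\bh$. Since $\|\bPsi\|_2^2\ge c$ on
$\mathcal E$, we conclude that
$\max_j|\langle\bzeta,\bX_j\rangle|\le C\delta_n$ w.p.a.1.

\emph{Step 4: counting steps.}
Take $\bbeta=(\gamma-t)\bbeta^*$ in Lemma \ref{greedy}. By \eqref{gamma} and
\eqref{h}, we may use $b=cn^{-\tau/2-\kappa}$. Let
$k=[8M\sigma_n^2/(mb)^2]+1$, so that $k+s\le CK_n=o(q_n)$. As in Step 3 of
Section \ref{Sth1}, the second inequality in \eqref{hyp} follows from
$\delta_n\sqrt{k+s}/(mb)\to0$, which holds by \eqref{rate2}. The other hypotheses
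follow from Lemma \ref{design}(ii) and \eqref{basic}. Therefore
$k_0\le k\le c_0\sigma_n^2n^{3\tau+2\kappa}$ w.p.a.1. \qed

\begin{thebibliography}{99}
\small

\bibitem[Barron et~al.(2008)]{BCDD08}
Barron, A.~R., Cohen, A., Dahmen, W. and DeVore, R.~A. (2008). Approximation and
learning by greedy algorithms. \emph{Ann. Statist.} 36, 64--94.

\bibitem[Brillinger(1982)]{B82}
Brillinger, D.~R. (1982). A generalized linear model with ``Gaussian'' regressor
variables. In \emph{A Festschrift for Erich L. Lehmann}, 97--114. Wadsworth.

\bibitem[Cheng et~al.(2015)]{CFLL15}
Cheng, M.-Y., Feng, S., Li, G. and Lian, H. (2015). Greedy forward regression for
variable screening. arXiv:1511.01124.

\bibitem[Cheng et~al.(2016)]{CHZ16}
Cheng, M.-Y., Honda, T. and Zhang, J.-T. (2016). Forward variable selection for
sparse ultra-high dimensional varying coefficient models.
\emph{J. Amer. Statist. Assoc.} 111, 1209--1221.

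\bibitem[Das and Kempe(2011)]{DK11}
Das, A. and Kempe, D. (2011). Submodular meets spectral: greedy algorithms for
subset selection, sparse approximation and dictionary selection. In
\emph{Proc. 28th International Conference on Machine Learning}.

\bibitem[Davidson and Szarek(2001)]{DS01}
Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices
and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I,
317--366. North-Holland.

\bibitem[D\"umbgen et~al.(2010)]{DGVW10}
D\"umbgen, L., van de Geer, S.~A., Veraar, M.~C. and Wellner, J.~A. (2010).
Nemirovski's inequalities revisited. \emph{Amer. Math. Monthly} 117, 138--160.

\bibitem[Eftekhari et~al.(2019)]{EBR19}
Eftekhari, H., Banerjee, M. and Ritov, Y. (2019). Inference in high-dimensional
single-index models under symmetric designs. arXiv:1909.03540.

\bibitem[Fan and Lv(2008)]{FL08}
Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional
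feature space. \emph{J. R. Stat. Soc. B} 70, 849--911.

\bibitem[Jia and Rohe(2012)]{JR12}
Jia, J. and Rohe, K. (2012). Preconditioning to comply with the irrepresentable
condition. arXiv:1208.5584.

\bibitem[Jiang et~al.(2024)]{JMW24}
Jiang, X., Ma, Y. and Wang, H. (2024). Decorrelated forward regression for high
dimensional data analysis. arXiv:2408.12272.

\bibitem[Kozbur(2020)]{K20}
Kozbur, D. (2020). Analysis of testing-based forward model selection.
\emph{Econometrica} 88, 2147--2173.

\bibitem[Li and Duan(1989)]{LD89}
Li, K.-C. and Duan, N. (1989). Regression analysis under link violation.
\emph{Ann. Statist.} 17, 1009--1052.

\bibitem[Neykov et~al.(2016)]{NLC16}
Neykov, M., Liu, J.~S. and Cai, T. (2016). $L_1$-regularized least squares for
support recovery of high dimensional single index models with Gaussian designs.
\emph{J. Mach. Learn. Res.} 17; arXiv:1511.08102.

\bibitem[Vershynin(2018)]{V18}
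Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University
Press.

\bibitem[Wang(2009)]{W09}
Wang, H. (2009). Forward regression for ultra-high dimensional variable screening.
\emph{J. Amer. Statist. Assoc.} 104, 1512--1524.

\bibitem[Wang and Leng(2016)]{WL16}
Wang, X. and Leng, C. (2016). High dimensional ordinary least squares projection
for screening variables. \emph{J. R. Stat. Soc. B} 78, 589--611.

\end{thebibliography}
\end{document}
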